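# The Computational Cost of Spectral Imbalance in Graph-Aware Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion model for graph signals must choose how fast each graph frequency is corrupted. Recent work gives all frequencies the same signal-to-noise ratio (SNR), and justifies this through linear denoising error and numerical stiffness. We show that, for non-Gaussian signals, this choice can decide whether the optimal denoiser is efficiently computable. We study independent innovations passed through a graph filter. With equal SNRs, the Bayes denoiser is one pointwise nonlinearity between two filters. With SNRs within a factor $\kappa$, a graph neural network (GNN) of graph-independent size has excess error $e^{-\Omega(1/(\kappa-1))}$ relative to the noise level, for every graph and innovation law. A large constant imbalance destroys this property. For one-hop averages of random signs on bounded-degree graphs, isotropic and heat diffusion both pass through noise levels at which the normalized Bayes error is near zero and every bounded-size GNN has error near one. On a second bounded-degree family, no polynomial-size circuit approaches the Bayes error, assuming that noisy 3-XOR is hard. In both cases the variational bound loses a constant number of nats per node, whereas equal SNRs lose none.

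## 1 Introduction

Diffusion models generate data by calling a denoiser at a sequence of noise levels, and are trained by making that denoiser accurate. On a graph, the noise level can be set separately at each graph frequency. K B, Rozada, Marques, Isufi and Rad [1] study graph-aware diffusion (GAD), in which the signal follows a noisy heat equation. They observe that a shared diffusion rate drives the frequency-wise SNRs apart, and call this *spectral imbalance*. Their Mode-Adaptive SNR Scheduling (MASS) removes it.

The guarantees in [1] concern linear denoisers and the stiffness of the reverse equation. For a GNN, that work isolates the excess error over the posterior mean but does not bound it. This leaves a basic design question open: does the schedule only affect conditioning, or can it put the posterior mean beyond the reach of the network?

We answer this question for filtered independent innovations, a standard model of stationary graph signals [5]. Our contributions are the following.

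**C1. Balanced SNR makes denoising easy** (Section 3). Under MASS, the Bayes denoiser has a single nonlinear layer. Under approximate balance, one GNN is nearly optimal on all graphs. The loss is exponentially small in the inverse of the mismatch, uniformly over innovation laws.

**C2. Constant imbalance can make denoising hard** (Section 4). We prove an unconditional, essentially maximal gap between GNNs and the Bayes denoiser. Under a standard cryptographic assumption, we prove a constant gap for every polynomial-size architecture. Degrees, SNRs and condition numbers all stay bounded as the graph grows.

**C3. The forward processes are computationally inequivalent** (Section 5). For one data distribution, isotropic diffusion and every shared-rate GAD process incur an excess variational loss proportional to the number of nodes. MASS incurs none.

## 2 Context and Background

### 2.1 Related Work

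Falck et al. [2] equalize the SNR for images, and [1], [3], [4] do so on graphs. Uslu et al. [4] note that an equal-SNR process is isotropic after whitening. Proposition 1 below is an elementary consequence of that fact.

Ghio et al. [6] predict hard denoising phases for spin glasses. Montanari and Vu [7] study distributions that are easy to sample but conjecturally hard to denoise under isotropic noise. Gupta et al. [8] prove that posterior sampling is hard for a prior that encodes a one-way function, and Kim et al. [9] show that the order of unmasking affects tractability in masked diffusion. Our innovations have no structure, so the hardness comes entirely from the SNR profile on the graph.

For linear models, hard phases have long been predicted for dense random designs [11]. The lattice reductions of Gupte et al. [10] give hard sparse regression problems with ill-conditioned or rank-deficient designs. Bruna and Han [12] note that quadratic tilts of a product measure are hard to sample in the worst case, which does not bound the error on typical observations. To our knowledge, Theorem 3 is the first hardness result from a standard assumption for estimating independent signs through a sparse Gaussian channel of bounded condition number.

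On the positive side, [12] uses the covariance splitting of Bauerschmidt and Bodineau [13] to obtain tractability below a condition number that depends on the prior. For discrete priors that threshold tends to one at high SNR. Theorem 1 uses the same splitting and adds a truncation argument that gives a bound for all priors. Our lower bounds borrow counting arguments from coin weighing [14], Bhattacharyya recursions from coding theory [15], and the replacement of noisy leakage by random probing from [16].

### 2.2 Preliminaries

**Signals.** Let $L$ be the Laplacian of a weighted undirected graph on $n$ nodes, scaled to have spectrum in $[0,1]$. The clean signal is $x_0=h(L)w$, where the innovations $w_i$ are i.i.d. with mean zero and variance one. It is stationary, with power spectrum $h^2$. *Sign innovations* are uniform on $\{\pm1\}$. We allow repeated eigenvalues, since all operators are functions of $L$.

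**Forward processes.** The corrupted signal is $x_t=a_t(L)x_0+\nu_t(L)^{1/2}z$ with $z\sim\mathcal N(0,I)$. The responses $h,a_t,\nu_t$ are positive and Lipschitz on $[0,1]$. Whitening the noise gives the equivalent observation
$$y=\nu_t(L)^{-1/2}x_t=s_t(L)^{1/2}w+z,\qquad s_t=a_t^2h^2/\nu_t. \tag{1}$$
The *SNR profile* $s_t$ is the frequency-wise SNR of [1]. We write $s$ when $t$ is fixed, and call $\kappa=\max s/\min s$ the imbalance. The three processes of interest have
$$s_t^{\rm iso}(\lambda)=f_t\,h(\lambda)^2,\qquad s_t^{\rm shared}(\lambda)=\frac{(\lambda+\gamma)\,h(\lambda)^2}{\sigma^2\big(e^{2(\lambda+\gamma)\bar c_t}-1\big)},\qquad s_t^{\rm MASS}(\lambda)=r_t. \tag{2}$$
Here $\gamma,\sigma>0$. The scalars $f_t,r_t$ decrease smoothly in $t$, and the integrated rate $\bar c_t$ increases smoothly.

**Errors.** We write a possibly randomized denoiser as $\hat x_0=h(L)F(y)$ and set
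$$\operatorname{err}(F)=\tfrac1n\mathbb E\|w-F(y)\|^2,\qquad \operatorname{mmse}=\tfrac1n\mathbb E\|w-\mathbb E[w\mid y]\|^2 .$$
Thus $\operatorname{err}(F)$ is the normalized error of [1], averaged over graph frequencies, and the zero denoiser has error one. The *excess error* is
$$\operatorname{exc}(F)=\operatorname{err}(F)-\operatorname{mmse}=\tfrac1n\mathbb E\|F(y)-\mathbb E[w\mid y]\|^2 .$$

**Graph neural networks.** A *GNN of size $B$* starts from $y$ and at most $B$ independent standard Gaussian signals. It applies at most $B$ layers $X\mapsto\phi(X,LX)$, where each $\phi$ acts nodewise, is $B$-Lipschitz, and has at most $B$ output channels. Such networks approximate any fixed composition of continuous spectral filters and Lipschitz nodewise maps (Lemma 1). In particular, it does not matter whether the network works with $(y,w)$ or with $(x_t,x_0)$.

## 3 Denoising Under Balanced SNR

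We first describe the Bayes denoiser under MASS, and then show that its simplicity survives a mismatch in the SNRs. Proofs are in Appendix A.

**Proposition 1 (Bayes denoiser under MASS).** *Let $\eta_r(u)=\mathbb E[w_1\mid\sqrt r\,w_1+z_1=u]$, applied nodewise. Under MASS, on every graph,*
$$\mathbb E[x_0\mid x_t]=h(L)\,\eta_{r_t}\!\big(\nu_t(L)^{-1/2}x_t\big).$$
*For sign innovations, $\eta_r(u)=\tanh(\sqrt r\,u)$.*

In practice the power spectrum is estimated, so the SNRs are only close to each other. The posterior then couples the innovations across the graph.

**Theorem 1 (Approximate balance).** *There are universal constants $C,c>0$ with the following property. For every innovation law, every profile $s$ with imbalance $\kappa>1$, and every $\delta>0$, there is a GNN $F$ that satisfies, on every graph of every size,*
$$\operatorname{exc}(F)\le\delta+\frac{C}{\min s}\exp\!\Big(-\frac{c}{\kappa-1}\Big). \tag{3}$$
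*If the innovation law is log-concave, the last term can be dropped.*

If MASS is built from a power spectrum with small relative error $\varrho$, then $\kappa\le(1+\varrho)/(1-\varrho)$, and the exponential factor in (3) is $e^{-\Omega(1/\varrho)}$. The network uses no eigendecomposition. The last assertion also shows that the gaps below cannot occur for Gaussian signals.

## 4 Denoising Under Spectral Imbalance

We now consider profiles that have nearly erased the highest graph frequency while preserving the lower ones. Proofs are in Appendix B.

**Definition 1 (Steep profile).** A profile $s$ is *$(\epsilon,\Lambda)$-steep* if $s(1)\le\epsilon$ and $s(\lambda)\ge\Lambda(1-\lambda)$ on $[0,1]$.

The profile is held fixed as $n\to\infty$, so its imbalance is a constant.

### 4.1 GNN Denoisers

The *random group graph* with parameters $(k,l)$ is built from $l$ independent uniform partitions of the nodes into groups of size $k$. Each group adds weight $1/(kl)$ between every two of its members. Its degree is below $kl$.

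**Theorem 2 (Unconditional gap for GNNs).** *For every $\delta>0$ there are $k,l,\epsilon,\Lambda$ with the following property. Take sign innovations, any $(\epsilon,\Lambda)$-steep profile, and any size $B$. With probability tending to one over the random group graph,*
$$\operatorname{mmse}\le\delta,\qquad \operatorname{err}(F)\ge1-\delta\quad\text{for every GNN }F\text{ of size }B.$$
*If $\sqrt s$ is a polynomial, the lower bound holds for every $F$ with receptive radius at most $c'\log n$, where $c'=c'(k,l)>0$.*

The observation therefore nearly determines the signal, while the network does almost no better than returning zero. The nodewise maps may be chosen after seeing the graph and may differ between nodes.

### 4.2 Arbitrary Efficient Denoisers

To cover deep networks, attention and other global operations, we use a computational assumption. Let $\xi$ be uniform on $\{\pm1\}^N$. A *$j$-sample of bias $b$* consists of $j$ independent uniform indices $i_1,\dots,i_j$ and the label $\xi_{i_1}\cdots\xi_{i_j}e$, where $e$ is an independent sign with mean $b$.

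**Assumption 1 (Noisy 3-XOR).** *For every constant $C$, every polynomial-size randomized circuit family that maps $CN$ independent 3-samples of bias $4/5$ to $\hat\xi\in[-1,1]^N$ satisfies $\mathbb E\langle\hat\xi,\xi\rangle\le N/10$ for all large $N$.*

This is a search form of sparse learning parity with noise, with linearly many samples. The assumption goes back to Feige [17] and Alekhnovich [18], and [19] reviews the evidence for it. Circuits handle real numbers to polynomially many bits.

**Theorem 3 (Hardness at constant imbalance).** *Let Assumption 1 hold. There are constants $\epsilon,\Lambda,c_1>0$ and efficiently samplable random graphs of bounded degree, with $n\to\infty$, with the following property. For sign innovations, every $(\epsilon,\Lambda)$-steep profile, and every polynomial-size randomized circuit family $F(L,y)$,*
$$\mathbb E_L[\operatorname{exc}(F)]\ge c_1\quad\text{for all large }n .$$

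The circuit receives the graph and can generate its own training data. The theorem thus covers any architecture together with any polynomial-time training procedure.

## 5 Consequences for the Forward Process

We now compare the three processes in (2) on the same data. Let $y_t$ denote (1) at time $t$. For time-dependent denoisers $F_t$, the continuous-time variational bound [20], [21] exceeds its value at the Bayes denoiser by
$$\mathcal D=\frac12\int\mathbb E\Big\|\big(-\partial_ts_t(L)\big)^{1/2}\big(F_t(y_t)-\mathbb E[w\mid y_t]\big)\Big\|^2dt. \tag{4}$$

**Corollary 1 (Separation of forward processes).** *Take the graphs and constants of Theorem 2 or of Theorem 3, sign innovations, and the one-hop signal*
$$x_0=\big((1+c_0)I-L\big)w,\qquad c_0=\epsilon/\Lambda .$$

1. *Under MASS, $F_t(y)=\tanh(\sqrt{r_t}\,y)$ attains $\mathcal D=0$.*
2. *Under isotropic diffusion, or GAD with any shared rate, shift and noise scale, the profile is $(\epsilon,\Lambda)$-steep whenever $\epsilon/2\le s_t(1)\le\epsilon$.*
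3. *If the horizon of such a process covers this whole range, then $\liminf_n\mathbb E_L[\mathcal D]/n$ is at least $\epsilon(1-2\delta)/4$ for GNNs of bounded size in the setting of Theorem 2. It is at least $\epsilon c_1/4$ for polynomial-size circuits in the setting of Theorem 3.*

*For shared-rate GAD with $\sigma$ small enough, items 2 and 3 hold even for the white signal $x_0=w$.*

The proof is in Appendix C. The corollary allows $\gamma=1$, for which the shifted Laplacian has condition number at most two. The obstruction is therefore distinct from the condition-number dependence studied in [1].

A better solver does not remove it. A sampler with a bounded number of steps, made of filters, fresh noise and GNN calls, is itself a GNN up to arbitrarily small error. Started from $x_t$ in the range above, on a group graph, it returns a signal with normalized error at least $1-2\delta$. The exact reverse process draws from the posterior and has error $2\operatorname{mmse}\le2\delta$.

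## 6 Conclusion

For filtered independent innovations, equal SNRs reduce Bayes denoising to a scalar problem, and nearly equal SNRs keep it within exponentially small error of a GNN. A constant imbalance can make it intractable on bounded-degree graphs.

The results have limits. The constants in the lower bounds are large, and we make no hardness claim for grids or road networks. The bounds concern denoising, the variational objective and reverse transitions. They do not concern the law of the final sample alone, which a drift can match without denoising at all [7]. We also do not claim that MASS is best for every stationary law. It remains open whether the last term in (3) can be removed below a universal imbalance.

## Appendix A: Proofs for Denoising Under Balanced SNR

Auxiliary lemmas are stated where they are needed and proved in Appendix D.

**Proof of Proposition 1.** Under MASS, (1) reads $y_i=\sqrt{r_t}\,w_i+z_i$. The pairs $(w_i,y_i)$ are independent, so $\mathbb E[w_i\mid y]=\eta_{r_t}(y_i)$. Apply $h(L)$. The formula for signs is Bayes' rule. ∎

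**Lemma 1 (Polynomial filters).** *Fix $s$. Let $F$ be built from $y$ and finitely many Gaussian signals by finitely many continuous spectral filters and Lipschitz nodewise maps. For every $\delta>0$ there is a GNN $F'$ with $\mathbb E\|F-F'\|^2\le\delta n$ on every graph.*

**Lemma 2 (Truncated score).** *There is a universal $C_0\ge1$ with the following property. Let $v=X+g$, where $X$ is any real random variable and $g\sim\mathcal N(0,1)$ is independent of it. Let $q$ be the density of $v$ and $\psi=q'/q$. For every $\theta\ge1$ there is a $C_0\theta$-Lipschitz function $\tilde\psi$ with $\mathbb E(\psi(v)-\tilde\psi(v))^2\le C_0e^{-\theta/4}$.*

We also use two published results. Let $\tilde\mu\propto e^{-V}$ on $\mathbb R^n$, where $V$ is $a$-strongly convex with $b$-Lipschitz gradient. By [22], [23], every smooth positive density $\mu$ with finite second moment satisfies
$$W_2^2(\mu,\tilde\mu)\le a^{-2}\,\mathbb E_\mu\|\nabla\log(\mu/\tilde\mu)\|^2. \tag{5}$$
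By [24, Theorem 1], the chain $\zeta_{j+1}=\zeta_j-\tau\nabla V(\zeta_j)+\sqrt{2\tau}\,z_j$, with standard Gaussian $z_j$ and $\tau\le2/(a+b)$, satisfies
$$W_2(\operatorname{Law}\zeta_j,\tilde\mu)\le(1-a\tau)^jW_2(\operatorname{Law}\zeta_0,\tilde\mu)+1.65\,(b/a)\sqrt{\tau n}. \tag{6}$$

**Proof of Theorem 1.** Put $r=\max s$ and $\beta=\kappa-1$. If $\beta>1/(2C_0)$, the filter $s(L)^{-1/2}y$ has error at most $1/\min s$, and Lemma 1 gives (3) for a suitable $C$. Assume now that $\beta\le1/(2C_0)$.

*Splitting the noise.* Let $M=r\,s(L)^{-1}-I$, so that $0\preceq M\preceq\beta I$. The equivalent observation $Y=\sqrt r\,s(L)^{-1/2}y$ has noise covariance $I+M$. We realize it as
$$Y=v+M^{1/2}\zeta,\qquad v=\sqrt r\,w+g,$$
with $g,\zeta$ independent standard Gaussian vectors. The $v_i$ are i.i.d., and we let $\psi$ be their score. Tweedie's formula and the tower property give
$$\sqrt r\,\mathbb E[w\mid Y]=\mathbb E[v+\psi(v)\mid Y].$$
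The conditional density $\mu_Y$ of $\zeta$ satisfies
$$\nabla\log\mu_Y(\zeta)=-\zeta-M^{1/2}\psi(Y-M^{1/2}\zeta). \tag{7}$$

*A log-concave surrogate.* Apply Lemma 2 with $\theta=1/(2C_0\beta)$, and write $e_0^2=\mathbb E(\psi(v_1)-\tilde\psi(v_1))^2$. Define $\tilde\mu_Y$ by (7) with $\tilde\psi$ in place of $\psi$. Since $\tilde\psi$ is $1/(2\beta)$-Lipschitz, we may take $a=1/2$ and $b=3/2$. Averaging (5) over $Y$ gives
$$\mathbb E\,W_2^2(\mu_Y,\tilde\mu_Y)\le4\beta e_0^2n. \tag{8}$$
The map $\Phi_Y(\zeta)=(\mathrm{id}+\tilde\psi)(Y-M^{1/2}\zeta)$ has Lipschitz constant at most $(1+\frac1{2\beta})\sqrt\beta\le\beta^{-1/2}$. Replacing first $\psi$ by $\tilde\psi$, and then $\mu_Y$ by $\tilde\mu_Y$, we obtain
$$\Big(\mathbb E\big\|\sqrt r\,\mathbb E[w\mid Y]-\mathbb E_{\tilde\mu_Y}\Phi_Y\big\|^2\Big)^{1/2}\le e_0\sqrt n+2e_0\sqrt n. \tag{9}$$

*The network.* Run $J$ independent Langevin chains for $\tilde\mu_Y$, each for $j$ steps from zero. Output the average of $\Phi_Y(\zeta_j)/\sqrt r$. This computation uses only continuous filters, Lipschitz nodewise maps and Gaussian inputs.

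By (8) and $\mathbb E\|\zeta\|^2=n$, the initial squared distance in (6) has mean $O(n)$. The root mean square distance of the output from $\mathbb E_{\tilde\mu_Y}\Phi_Y/\sqrt r$ is therefore
$$O\big(\sqrt n\,[(1-\tau/2)^j+\sqrt\tau+J^{-1/2}]\big),$$
with a constant independent of the graph. Take $\tau$ small and then $j,J$ large, and apply Lemma 1. By (9), the resulting GNN has excess error at most $9e_0^2/r+\delta$. Since $e_0^2\le C_0e^{-1/(8C_0\beta)}$, this proves (3).

If the innovation law is log-concave, so is the law of $v_1$, and $-1\le\psi'\le0$. For any $\kappa$ we then take $\tilde\psi=\psi$, $a=1$ and $b=\kappa$. The left side of (9) vanishes, and the last step applies as before. ∎

## Appendix B: Proofs for Denoising Under Spectral Imbalance

Innovations are signs throughout. Put $\tilde y=\sqrt{s(1)}\,w+z$. If a polynomial $P$ has $P(1)=\sqrt{s(1)}$, then $P(\lambda)=P(1)+P_1(\lambda)(1-\lambda)$ for a polynomial $P_1$, and
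$$P(L)w+z=\tilde y+P_1(L)(I-L)w. \tag{10}$$
Both lower bounds use this identity, with $P$ approximating $\sqrt s$.

**Lemma 3 (Posterior replica).** *Fix the graph and an $(\epsilon,\Lambda)$-steep profile. Given $y$, draw $w'$ from the posterior, independently of $w$. Then $w'$ is uniform, $\mathbb E\|w-w'\|^2=2n\operatorname{mmse}$, and*
$$\mathbb E\,(w-w')^\top(I-L)(w-w')\le4n/\Lambda .$$

### B.1 GNN Denoisers

We may assume $\delta\le1/10$. Set $\epsilon=\delta/4$, $l=\lfloor\delta k/20\rfloor$ and $\Lambda=8k^2/\delta$. Let $A$ be the group–node incidence matrix. It has $m=ln/k$ rows, and $L=I-A^\top A/(kl)$.

**Lemma 4 (Group sums separate signals).** *For $k$ large enough in terms of $\delta$, the following holds with probability tending to one. Every $v\in\{-1,0,1\}^n$ in which each value has frequency at most $1-\delta/8$ satisfies $\|Av\|^2>m$.*

The *$R$-view* of node $i$ consists of the $\tilde y_j$ within distance $R$ of $i$, and the sums $(Aw)_a$ of the groups that contain a node within distance $R-1$.

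**Lemma 5 (Local views).** *If the nodes and groups of the $R$-view of $i$ form a tree in the incidence graph, every estimate of $w_i$ from that view has mean squared error at least $1-\delta/2$.*

**Proof of Theorem 2.** *Bayes error.* Take a graph that satisfies Lemma 4, and put $v=(w-w')/2$. Lemma 3 gives $\mathbb E\|Av\|^2\le kln/\Lambda=\delta m/8$, so $\|Av\|^2\le m$ with probability at least $1-\delta/8$.

The frequencies of $+1$ and $-1$ in $v$ are at most those in $w$. They exceed $1-\delta/8$ with probability $o(1)$. Hence, with probability at least $1-\delta/8-o(1)$, the vector $v$ has at most $\delta n/8$ nonzero entries. It follows that
$$\operatorname{mmse}=\tfrac2n\mathbb E\|v\|^2\le\delta/2+o(1).$$

*GNN error.* An $R$-view contains at most $(kl)^{R+1}$ nodes. Exposing its groups one at a time shows that it fails to be a tree with probability $O((kl)^{2R+2}/n)$. Take $R=\lfloor\log n/(4\log kl)\rfloor$. By Markov's inequality, with probability tending to one, all but $o(n)$ of the views are trees.

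Choose $P$ as in (10) with $|P-\sqrt s|\le\tau$ on $[0,1]$, and put $y'=P(L)w+z$. Since $(I-L)w=A^\top Aw/(kl)$, for large $n$ the output $F(y')_i$ is a function of the $R$-view of $i$ and of independent noise. Lemma 5 gives
$$\tfrac1n\mathbb E\|w-F(y')\|^2\ge1-\delta/2-o(1).$$
A GNN of size $B$ is $(2B)^B$-Lipschitz in $y$, and $\|y-y'\|\le\tau\sqrt n$. A small enough $\tau$ therefore gives $\operatorname{err}(F)\ge1-\delta$.

If $\sqrt s$ is a polynomial, take $P=\sqrt s$. No Lipschitz bound is then needed, and the argument applies to every receptive radius up to $R/2$. ∎

### B.2 Arbitrary Efficient Denoisers

The next lemma realizes a sparse measurement matrix in the low frequencies of a graph.

**Lemma 6 (Laplacian embedding).** *Let $A$ be a nonnegative matrix such that $A^\top A$ has row sums at most $\Delta$. Give each column a block of $p\ge2$ nodes, one of which is its core node, and let $v^\circ$ denote the restriction of $v$ to the core nodes. There is an explicit Laplacian $L$ with spectrum in $[0,1]$ such that:*

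1. *distinct blocks $u,u'$ are joined only if $(A^\top A)_{uu'}\ne0$;*
2. *$(I-L)v$ is an explicit linear function of $Av^\circ$ and the block sums of $v$;*
3. *$\|Av^\circ\|^2\le8p\Delta\,v^\top(I-L)v$ for all $v$.*

**Construction.** Write $w_u=(-1)^{b_u}$ with $b_u\in\{0,1\}$. There are $N$ *secret* core nodes, whose signs form $\xi$. There are $m=C_1N$ rows, with $C_1=2\cdot10^6$. Row $a$ has five independent uniform secret indices $i_{a,1},\dots,i_{a,5}$. It also has three private *noise* core nodes and $K$ private *mask* core nodes. Define
$$t_a=2\sum_{j=1}^5b_{i_{a,j}}+\sum_{u\text{ noise node of }a}b_u,\qquad T_a=t_a+4\sum_{u\text{ mask node of }a}b_u. \tag{11}$$

The *label* $\ell_a$ is $+1$ if $T_a\bmod4\in\{1,2\}$, and $-1$ otherwise. Put $\chi_a(\xi)=\prod_j\xi_{i_{a,j}}$. The noise sum takes the values $0,1,2,3$ with probabilities $\frac18,\frac38,\frac38,\frac18$. Hence $\ell_a=\chi_a(\xi)e_a$, where the $e_a$ are independent signs of mean $1/2$. Given $\xi$ and $\ell_a$, the residue $T_a\bmod4$ is uniform on its two possible values.

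Discard a row if one of its secret indices occurs more than $d_0$ times overall, but keep its nodes. By Markov's inequality, a constant $d_0$ makes the expected discarded fraction at most $10^{-3}$. Let $A$ collect the coefficients of the remaining $T_a$, and let $L$ be given by Lemma 6. For constant $K$ and $p$, the quantities $\Delta$, $n/N$ and the maximum degree are bounded.

Let $\mathcal O$ consist of $\tilde y$, all the $T_a$ and all block sums. It reveals more than the labels. The next two lemmas confine the extra information to a small set of secret nodes.

**Lemma 7 (Leakage).** *For every $\rho\in(0,1)$ there are $K,p,\epsilon$ such that the following holds when $s(1)\le\epsilon$. Mark each secret node and each row independently with probability $\rho$. A polynomial-size circuit can generate $\mathcal O$, with the correct law given $\xi$ and the indices, from the marks and the following data: the signs of the marked nodes, the five secret signs of each marked row, and the label of each unmarked row.*

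Start from the set consisting of the marked nodes and the indices of the marked rows. While some unmarked, unabsorbed row has at most two of its five positions outside the set, *absorb* it by adding its indices. Call the final set $S$, and its complement among the secret nodes $U$. Rows that are neither marked nor absorbed are *free*.

**Lemma 8 (Closure).** *For a small enough constant $\rho$, we have $|S|\le N/100$ with probability tending to one. Condition on the marks, on the marked and absorbed rows with their indices, and on the positions and values of the indices of free rows that lie in $S$. Then the remaining indices of the free rows are independent and uniform on $U$.*

**Proof of Theorem 3.** Choose $\rho$ by Lemma 8, then $K,p,\epsilon$ by Lemma 7, and finally $\Lambda$ large.

*The Bayes denoiser finds the secret.* Let $w'$ be the replica of Lemma 3, with associated $\xi',T',\ell'$, and put $\omega=\langle\xi,\xi'\rangle/N$. The $T_a$ are integers. By Lemmas 3 and 6, the expected number of retained rows with $T_a\ne T'_a$ is at most $8p\Delta n/\Lambda$. We make this at most $10^{-3}m$. Counting discarded rows as well, $\ell$ and $\ell'$ differ on an expected fraction of at most $2\cdot10^{-3}$ of the rows.

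Since $w'$ is uniform given the indices, $\mathbb E[\chi_a(\xi')\ell'_a]=1/2$. Therefore
$$\mathbb E\,\frac1m\sum_a\chi_a(\xi')\ell_a\ge\frac12-4\cdot10^{-3}.$$
For fixed $\xi$ and any fixed sign vector $\xi''$, the terms $\chi_a(\xi'')\ell_a$ are independent signs with mean $\frac12(\langle\xi,\xi''\rangle/N)^5$. By Hoeffding's inequality, their average is within $10^{-3}$ of this mean for all $\xi''$ at once, except with probability $2^{N+1}e^{-N}$. Hence $\mathbb E\omega^5\ge0.99-o(1)$. As $1-\omega\le2(1-\omega^5)$ on $[-1,1]$,
$$\mathbb E\langle\mathbb E[\xi\mid L,y],\xi\rangle=N\,\mathbb E\omega\ge(0.98-o(1))N. \tag{12}$$

*Efficient denoisers do not.* Let $\hat\xi$ be the output of $F(L,y)$ on the secret nodes, clipped to $[-1,1]$. We use $F$ to solve noisy 3-XOR. Sample the data conditioned on in Lemma 8, together with the signs on $S$. Suppose that $|S|\le N/100$, and identify $\xi|_U$ with the secret of an instance in dimension $|U|$.

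A $j$-sample and a 3-sample with the same first index multiply to a $(j+1)$-sample, and their biases multiply. Two independent batches of $|U|$ samples have at least $|U|/3$ first indices in common with probability tending to one. Matching on first indices leaves the other indices independent and uniform. Thus $O(N)$ 3-samples yield $m$ independent samples of each arity $3$, $4$ and $5$. Their bias is at least $(4/5)^3>1/2$, and further random flips reduce it to $1/2$.

Each free row has three, four or five positions in $U$. Fill them with a fresh sample of that arity, and multiply its label by the known signs at the other positions. By Lemma 8, this gives indices and labels with the correct law. The marked and absorbed rows involve only known signs, so they can be simulated directly.

We now build $L$, generate $\mathcal O$ by Lemma 7, and compute $(I-L)w$ by Lemma 6. Since $\sqrt s$ is Lipschitz, Jackson's theorem gives a polynomial $P$ of degree $O(n)$ with $P(1)=\sqrt{s(1)}$ and $|P-\sqrt s|\le1/n$. By (10) we can compute $P(L)w+z$. Given $(L,w)$, its law is within total variation $n^{-1/2}$ of that of $y$. We run $F$ on it and return $\hat\xi|_U$.

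Fixing the most favorable value of the initially sampled data makes this a polynomial-size circuit in a dimension between $0.99N$ and $N$. Assumption 1 bounds the correlation on $U$, and $S$ contributes at most $|S|$. Thus
$$\mathbb E\langle\hat\xi,\xi\rangle\le(0.1+0.01+o(1))N. \tag{13}$$

By (12), (13) and the Cauchy–Schwarz inequality, $\mathbb E\|\hat\xi-\mathbb E[\xi\mid L,y]\|^2\ge N/2$ for large $N$. Clipping cannot increase the distance to the posterior mean. Hence $\mathbb E_L[\operatorname{exc}(F)]\ge N/(2n)$, which is a positive constant. ∎

## Appendix C: Proof for the Forward Processes

**Proof of Corollary 1.** Item 1 is Proposition 1. For the other two processes in (2), the ratio $s_t/h^2$ is nonincreasing in $\lambda$. When $s_t(1)\ge\epsilon/2$, this gives
$$s_t(\lambda)\ge s_t(1)\Big(1+\frac{1-\lambda}{c_0}\Big)^2\ge\frac{\epsilon(1-\lambda)}{c_0}=\Lambda(1-\lambda),$$
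which proves item 2.

The rate $-\partial_ts_t$ is also nonincreasing in $\lambda$. This is immediate for isotropic diffusion. For a shared rate it follows from
$$-\partial_ts_t(\lambda)=\frac{d\bar c_t}{dt}\,\frac{h(\lambda)^2(\lambda+\gamma)^2}{2\sigma^2\sinh^2((\lambda+\gamma)\bar c_t)},$$
because $u/\sinh u$ decreases. Hence
$$\frac{\mathcal D}{n}\ge\frac12\int\big(-\partial_ts_t(1)\big)\operatorname{exc}(F_t)\,dt .$$
The weight integrates to $\epsilon/2$ over the stated range. Theorems 2 and 3 and Fatou's lemma give item 3.

Finally, let $h\equiv1$ with a shared rate. The logarithmic derivative of $u/(e^u-1)$ is at most $-1/2$, so
$$s_t(\lambda)\ge s_t(1)e^{\bar c_t(1-\lambda)}\ge s_t(1)\,\bar c_t(1-\lambda).$$
For small $\sigma$, the condition $s_t(1)\le\epsilon$ forces $\bar c_t\ge2\Lambda/\epsilon$. The profile is then steep on the same range, and the rest is unchanged. ∎

## Appendix D: Proofs of the Lemmas

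**Proof of Lemma 1.** Approximate each response $f$ uniformly on $[0,1]$ by a polynomial $P$. Then $\|f(L)-P(L)\|\le\sup|f-P|$ on every graph. Every intermediate signal has second moment $O(n)$ and every operation is Lipschitz, with graph-independent constants. The accumulated mean squared error can therefore be made at most $\delta n$. Horner's rule implements each polynomial with finitely many layers. ∎

**Proof of Lemma 2.** We have $\psi(v)=-\mathbb E[g\mid v]$ and $\psi'(v)=\operatorname{Var}(X\mid v)-1$. Let
$$\Omega=\{v:\mathbb E[e^{g^2/4}\mid v]\le e^\theta\}.$$
Markov's inequality gives $\mathbb P(v\notin\Omega)\le\sqrt2e^{-\theta}$. Jensen's inequality gives $|\psi|\le2\sqrt\theta$ on $\Omega$.

Fix $v\in\Omega$ and $|u|\le\theta^{-1/2}$. The posterior of $X$ at $v+u$ is the posterior at $v$ tilted by $e^{-ug}$, where $g=v-X$. Thus
$$0\le1+\psi'(v+u)\le\frac{\mathbb E[g^2e^{-ug}\mid v]}{\mathbb E[e^{-ug}\mid v]} .$$
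The denominator is at least $e^{-2}$ by Jensen's inequality. In the numerator, the region $|g|\le4\sqrt\theta$ contributes at most $16e^4\theta$. Outside it, $g^2e^{|g|}\le Ce^{g^2/8}\le Ce^{g^2/4-2\theta}$, which contributes at most $C$. Hence $|\psi'|\le C\theta$ within distance $\theta^{-1/2}$ of $\Omega$.

For $v,v'\in\Omega$ further apart than $\theta^{-1/2}$, we have $|\psi(v)-\psi(v')|\le4\sqrt\theta\le4\theta|v-v'|$. So $\psi$ is $C\theta$-Lipschitz on $\Omega$. Extend it to $\mathbb R$ with the same constant, and clip the extension to $[-2\sqrt\theta,2\sqrt\theta]$ to obtain $\tilde\psi$. Since $\mathbb E\psi(v)^4\le\mathbb Eg^4=3$,
$$\mathbb E(\psi-\tilde\psi)^2\le\big(\mathbb E(|\psi|+2\sqrt\theta)^4\big)^{1/2}\,\mathbb P(v\notin\Omega)^{1/2}\le C\theta e^{-\theta/2}\le C_0e^{-\theta/4}.\qquad∎$$

**Proof of Lemma 3.** The pair $(w',y)$ has the law of $(w,y)$, and $w,w'$ are conditionally i.i.d. This gives the first two claims. Both $y-s(L)^{1/2}w$ and $y-s(L)^{1/2}w'$ are standard Gaussian, so $\mathbb E\|s(L)^{1/2}(w-w')\|^2\le4n$. Now use $s(L)\succeq\Lambda(I-L)$. ∎

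**Proof of Lemma 4.** Fix $v$. A uniform partition amounts to permuting the entries of $v$ at random and cutting them into consecutive groups. The permuted vector has the law of $n$ i.i.d. draws from the empirical distribution of $v$, conditioned on reproducing that distribution. The conditioning event has probability at least $(n+1)^{-3}$.

By the Kolmogorov–Rogozin inequality [25], a sum $\Sigma$ of $k$ i.i.d. integer variables whose atoms are at most $1-\delta/8$ has atoms at most $C/\sqrt{\delta k}$. Hence $\mathbb Ee^{-\Sigma^2}\le C'/\sqrt{\delta k}$, and
$$\mathbb P(\|Av\|^2\le m)\le e^m\,\mathbb Ee^{-\|Av\|^2}\le(n+1)^{3l}\big(eC'/\sqrt{\delta k}\big)^m .$$
For large $k$ we have $m\ge\delta n/40$, and the right side is at most $(n+1)^{3l}4^{-n}$. Sum over at most $3^n$ vectors. ∎

**Proof of Lemma 5.** Consider a channel with a uniform sign as input, output laws $P_\pm$ and posterior mean $\mu$. Its Bhattacharyya coefficient is
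$$Z=\int\sqrt{dP_+dP_-}=\mathbb E\sqrt{1-\mu^2}.$$
It multiplies over conditionally independent observations and does not decrease under processing of the output. The minimum mean squared error is $\mathbb E(1-\mu^2)\ge Z^2$. Also,
$$1-\operatorname{TV}(P_+,P_-)=\mathbb E(1-|\mu|)\ge Z^2/2 .$$
If $Z\ge0.9$, the two laws thus share a component of mass $0.4$. The channel can then be simulated from one that erases the input with probability $0.4$ and reveals it otherwise.

We show, from the leaves upward, that the observations in the subtree of each node have $Z\ge1-\delta/4$. The node's own observation $\tilde y_j$ has $Z=e^{-s(1)/2}\ge1-\delta/8$, which settles the leaves.

Now consider a group below a node. By induction, the subtrees of its $k-1$ other members can be simulated from independent erasure channels. Let $J\sim\operatorname{Bin}(k-1,0.4)$ be the number of erasures. The group sum then reveals only the sum of $J+1$ uniform signs, one of which belongs to the parent. By exchangeability, $\mathbb E[\mu^2\mid J]=1/(J+1)$. The group therefore has
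$$Z\ge1-\mathbb E\frac1{J+1}\ge1-\frac{2.5}{k}.$$
There are at most $l$ such groups, and they are conditionally independent. So the node has $Z\ge1-\delta/8-2.5\,l/k\ge1-\delta/4$. At the root, the error is at least $Z^2\ge1-\delta/2$. ∎

**Proof of Lemma 6.** Let $G=A^\top A$ and $L_0=\operatorname{diag}(G\mathbf 1)-G$. On $\mathbb R^p$, let $Q=\mathbf 1\mathbf 1^\top/p$, let $e$ indicate the core node, and let $\varphi=(I-Q)e$. With $\theta=1/(4p\Delta)$, define
$$L=I\otimes(I-Q)-\theta\,G\otimes\varphi\varphi^\top+\theta p\,L_0\otimes Q .$$
This matrix is symmetric, and each term annihilates the constant vector. An entry between distinct blocks $u,u'$ equals $-\theta G_{uu'}(1+\varphi_i\varphi_j)\le0$. An off-diagonal entry within a block is at most $-1/p+\theta\Delta<0$. So $L$ is a Laplacian and satisfies item 1.

Since $\|L_0\|\le2\Delta$,
$$I-L=(I-\theta pL_0)\otimes Q+\theta\,G\otimes\varphi\varphi^\top\succeq\tfrac12\,I\otimes Q+\theta\,G\otimes\varphi\varphi^\top. \tag{14}$$
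In particular $L\preceq I$. We also have
$$Av^\circ=(A\otimes\varphi^\top)v+(A\otimes e^\top Q)v,$$
where the last term depends only on the block sums. Together with the equality in (14), this gives item 2. It also gives
$$\|Av^\circ\|^2\le2v^\top(G\otimes\varphi\varphi^\top)v+\frac{2\Delta}p\,v^\top(I\otimes Q)v\le\frac2\theta\,v^\top(I-L)v,$$
which is item 3. ∎

**Proof of Lemma 7.** Suppose that laws $P_1,\dots,P_J$ are each within total variation $\rho/J$ of a law $P_0$. Then $\min_jP_j\ge P_0-\sum_j(P_0-P_j)_+$ has mass at least $1-\rho$. So the $P_j$ share a common component of weight $1-\rho$.

For a core node $u$, let $O_u$ consist of its block sum, counted in bits, and the entries of $\tilde y$ on its block. Given the core bits, the $O_u$ are independent, and the law of $O_u$ depends only on $b_u$. Either value of $b_u$ gives a law within total variation
$$\tau=C\big(p^{-1/2}+\sqrt{p\epsilon}\big)$$
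of $\operatorname{Bin}(p-1,\frac12)\otimes\mathcal N(0,I_p)$. The two terms account for a unit shift of the binomial and for the Gaussian mean.

For a row $a$, let $V_a$ consist of $T_a$ and the $O_u$ of its $K+3$ private core nodes. Condition on its five secret bits and three noise bits. Since $0\le t_a\le13$, replacing $t_a$ by its residue modulo 4 shifts the mask sum by at most three. The law of $V_a$ is therefore within $(K+3)\tau+C/\sqrt K$ of a law that depends only on that residue.

Choose $K$, then $p$, then $\epsilon$, so that this distance is at most $\rho/256$. Apply the first paragraph to the two laws of each secret $O_u$, and to the at most $256$ laws of $V_a$ with a given residue. Let the marks indicate when the common component is not used.

An unmarked $O_u$ then has a fixed law. An unmarked $V_a$ needs only the residue, which is generated from $\ell_a$ and a fair coin. Marked objects are generated from their known secret signs, with fresh noise bits. These objects together form $\mathcal O$. All the laws involved have fixed dimension and explicit densities, so rejection sampling generates them efficiently. ∎

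**Proof of Lemma 8.** Put $x=2(1+5C_1)\rho$ and $n_0=\lceil xN\rceil$. With probability tending to one, the initial set $S_0$ has at most $n_0$ nodes. Condition on the marks and the marked rows, which leaves the other rows independent and uniform.

Each absorption adds at most two nodes. If $n_0$ rows are absorbed, the first $n_0$ of them have all their indices in the union of $S_0$ with some set of $2n_0$ nodes. This has probability at most
$$\binom m{n_0}\binom N{2n_0}\Big(\frac{3n_0}N\Big)^{5n_0}\le(Cx^2)^{n_0},$$
where $C$ depends only on $C_1$. For small $\rho$ this tends to zero, and then $|S|\le3n_0\le N/100$.

For the second claim, fix the marks and the marked and absorbed rows. These determine $S$. They arise from the procedure exactly when every other row has at least three positions outside $S$, because such a row cannot be absorbed at any stage. This condition constrains each free row separately, and only through which of its positions lie in $S$. Given those positions and their values, the remaining indices are therefore independent and uniform on $U$. ∎
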